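\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}

\title{Finite-dimensional filters for partially observed\\ multitype branching processes with a seed bank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Populations of annual plants can be modelled by a multitype branching process with immigration in which plants are counted and seeds are not. When the offspring, immigration and initial distributions are Poisson, the conditional distribution of the seed bank given the past counts is Poisson. We ask for which other distributions a fixed number of statistics describes this conditional distribution. We answer the question for all parametric families built from algebraic operations, exponentials and analytic functions on compact sets. If offspring or immigration is not Poisson, exactly $N$ statistics are needed for the histories containing at most $N$ plants, whatever the initial distribution. If both are Poisson, finitely many statistics suffice if and only if the initial distribution satisfies an explicit differential condition. Outside the Poisson case, no INGARCH-type recursion of this class, linear or not, even gives the conditional mean of the next count. The method also shows that the known exact filter of the open $N$-mixture model has minimal dimension.
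\end{abstract}

\noindent\textit{AMS subject classifications:} Primary 60G35, 60J80; secondary 62M20, 92D40.\\
\textit{Keywords:} Finite-dimensional filter, hidden branching process, seed bank, characterization of the Poisson distribution.

\section{Introduction}

Field surveys often record some stages of a life cycle and miss others. For annual plants, the missing stage is usually the stock of seeds in the soil \citep{borgy}. Prediction and likelihood inference then go through the \emph{filter}, the conditional distribution of this stock given the past counts. They are easy when the filter stays in a family with a fixed number of parameters, as it does in the Kalman model.

In a study of feral oilseed rape, \citet{ldg} introduced a five-type branching process with immigration whose two seed types are hidden. They found that, with Poisson offspring, immigration and initial distributions, the filter is Poisson and its mean follows a linear recursion. Their inference from incomplete data rests on this fact. Overdispersed distributions were examined by simulation, and \citet{david} later used estimating equations and Bayesian methods.

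Seed numbers are rarely Poisson, so one would like to know which other distributions have a finite-dimensional filter. The Poisson computation uses the independence of the seeds that germinate and those that stay dormant, and this independence is a characteristic property \citep{moran}. But its failure does not exclude another family, with more parameters, suited to negative binomial, binomial or Hermite distributions, for instance.

Necessary conditions for finite-dimensional filters in discrete time were obtained by \citet{sawitzki} and \citet{fr}, under smoothness assumptions suited to continuous observations. \citet{rs} gave sufficient conditions, and \citet{cmgc} built computable filters from mixtures of varying length. In continuous time, nonexistence theorems are due to \citet{hms} and \citet{cmm}. For hidden counts, the results we know are constructions. The exact algorithms of \citet{ws} and \citet{wss} use generating functions, in representations that grow with the total observed count. \citet{pal} replace the filter by a Poisson approximation, and \citet{bmw} avoid it by a method of moments. These works do not say whether an exact filter of fixed dimension exists.

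We settle this question for the seed bank model, with no moment or parametric assumption. The principle that the rank of the filter, as a function of the data, bounds its dimension from below comes from the nonexistence theory just cited. It cannot be applied directly, because counts cannot be differentiated. We differentiate with respect to the \emph{dates} of the observations instead. A plant seen $j$ years ago acts on the filter through a differential operator which depends analytically on $a^j$, where $a$ is the annual survival rate in the seed bank. The main work is to show that $N$ such operators always produce $N$ independent directions.

Section \ref{s:model} presents the model, defines the dimension of the filter and gives a product formula for it (Proposition \ref{p:product}). Section \ref{s:dim} computes this dimension when offspring or immigration is not Poisson (Theorem \ref{t:main}), then treats the Poisson case with an arbitrary initial distribution (Theorem \ref{t:poisson}). Section \ref{s:mean} deals with recursions for the conditional mean (Theorem \ref{t:mean}), and Section \ref{s:ex} with two examples. The longer proofs are collected in the Appendix.

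\section{Model and preliminary results}\label{s:model}

\subsection{Dynamics and assumptions}

We use the model and notation of \citet{ldg}. In year $i$ there are $S_i$ old seeds and $T_i$ new seeds. An old seed stays in the bank, and is counted in $S_{i+1}$, with probability $a$. It germinates with probability $b$ and dies with probability $\bar a=1-a-b$. For a new seed these probabilities are $a'$, $b'$ and $\bar a'=1-a'-b'$.

The germinated seeds give $R_i$ rosettes. Of these, $V_i\sim\mathcal B(R_i;c)$ survive the winter, and $F_i\sim\mathcal B(V_i;d)$ become mature plants. Then $T_{i+1}$ is the sum of $F_i$ variables with the offspring distribution $G$ and one variable with the immigration distribution $\mu$. All these draws are independent. The distribution $\nu$ of $(S_0,T_0)$ is arbitrary. Throughout, we assume the following.

\begin{assumption}\label{a:1}
The numbers $a,b,\bar a,a',b',\bar a',c,d$ belong to $(0,1)$.
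\end{assumption}

\begin{assumption}\label{a:2}
Immigration is present: $\mu(0)<1$.
\end{assumption}

Generating functions are written $\hat G,\hat\mu,\hat\nu$. The point mass at $0$ counts as a Poisson distribution.

Only $Y_i=(R_i,V_i,F_i)$ is observed. A \emph{history of date $n$} is a value $y=(r_i,v_i,f_i)_{0\le i\le n}$ of $Y_{0:n}$ with positive probability. Its filter is
\[
\pi_y(s)=\Pb(S_{n+1}=s\mid Y_{0:n}=y),\qquad H_y(z)=\sum_{s\ge0}\pi_y(s)z^s .
\]
Given $y$, the variable $T_{n+1}$ is independent of $S_{n+1}$ and has distribution $G^{\star f_n}\star\mu$. Thus $\pi_y$ and $f_n$ determine the next factor of the likelihood. Since seeds can die, $\pi_y(0)>0$. We remove normalizing constants by setting
\[
\rho_J(y)=\bigl(\pi_y(1),\dots,\pi_y(J)\bigr)/\pi_y(0),\qquad J\ge1 .
\]

\subsection{Dimension of a filter}

There are countably many histories, so a single smooth curve passes through all the points $\rho_J(y)$. Some restriction on parametrizations is therefore unavoidable. We use one that includes the usual closed-form families.

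Call a subset of a Euclidean space \emph{tame} if it is definable in the structure $\R_{\rm an,exp}$. This means that it is described by a finite formula using real polynomials, the exponential, restrictions to closed cubes of functions analytic near these cubes, inequalities, logical connectives and quantifiers over real variables. A map is tame if its graph is. This structure is o-minimal \citep{vddm}: every tame subset of $\R$ is a finite union of points and intervals. Our proofs apply unchanged to any larger o-minimal structure.

\begin{definition}\label{d:dim}
We say that \emph{$p$ statistics suffice} for a set $\mathcal Y$ of histories if, for every $J\ge1$, there are an integer $l$, a tame map $\Psi:\R^p\times\R^l\to\R^J$ and vectors $\eta_0,\eta_1,\ldots\in\R^l$ such that
\[
\rho_J(y)\in\Psi(\R^p,\eta_n)\quad\text{for every $n$ and every $y\in\mathcal Y$ of date $n$.}
\]
Let $\Delta_N$ be the least such $p$ for the histories with $r_0+\dots+r_n\le N$, and $\Delta_\infty$ the least such $p$ for all histories. The filter is \emph{finite-dimensional} if $\Delta_\infty<\infty$.
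\end{definition}

The $p$ statistics may be arbitrary functions of the history, and no recursion is required. The vectors $\eta_n$ allow the family to change with time.

For example, $p$ statistics suffice if the filters of date $n$ lie in an exponential family $\pi(s)\propto\alpha_n(s)\exp(\xi\cdot\tau_n(s))$, $\xi\in\R^p$, whatever the functions $\alpha_n$ and $\tau_n$. Here $\eta_n$ lists their values for $s\le J$. The definition also covers mixtures of a bounded number of Poisson, binomial or negative binomial distributions, and families analytic near a compact parameter set.

\subsection{Preliminary results}

The probabilities that an old seed and a new seed never germinate are
\[
z_*=\frac{\bar a}{1-a},\qquad \zeta=\bar a'+a'z_* .
\]
We work with the variable $x=z-z_*$, and put $x_1=1-z_*$. Fix an open interval $I\supset[-z_*,x_1]$ on which $z_*+ax$ and $\zeta+a'x$ belong to $(0,1)$. Let $\mathcal A$ be the space of real analytic functions on $I$. Write $\partial=d/dx$, and $D_tk(x)=k(tx)$ for $0\le t\le1$. Define
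\[
\gamma(x)=\hat G(\zeta+a'x),\qquad M(x)=\frac{\hat\mu(\zeta+a'x)}{\hat\mu(\zeta)},\qquad h(x)=\prod_{j\ge0}M(a^jx).
\]
These are positive elements of $\mathcal A$, and $h(x)=M(x)h(ax)$. We represent the filter by
\[
k_y(x)=H_y(z_*+x)/h(x).
\]
With $\kappa=ab'/(a'b)$, consider the differential operator of order $r$
\begin{equation}\label{e:A}
A_{r,f}\,k(x)=\frac1{h(x)}\,\frac{\partial^r}{\partial w^r}\Bigl[h(ax+aw)\,(\gamma^fM)(x+\kappa w)\,k(x+w)\Bigr]_{w=0}.
\end{equation}
For any operator $A=\sum_{j=0}^rg_j(x)\partial^j$ of order $r$, set
\[
A^{(t)}=\sum_{j=0}^rt^{r-j}g_j(tx)\partial^j .
\]

\begin{proposition}\label{p:product}
For every history $y$ of date $n$, the function $k_y$ extends to an element of $\mathcal A$. Up to a positive constant factor,
\begin{equation}\label{e:product}
k_y=A_{r_n,f_{n-1}}^{(1)}A_{r_{n-1},f_{n-2}}^{(a)}\cdots A_{r_1,f_0}^{(a^{n-1})}D_{a^n}k_{y_0},
\end{equation}
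where $k_{y_0}$ depends only on $r_0$. The operator $A_{0,f}$ is multiplication by $\gamma^f$, and $A_{1,0}=\partial+\lambda$, where
\begin{equation}\label{e:lambda}
\lambda(x)=\kappa\psi(x)+\sum_{j\ge1}a^j\psi(a^jx),\qquad \psi=M'/M .
\end{equation}
Moreover $\lambda(0)>0$. The function $\lambda$ is constant if and only if $\mu$ is Poisson, and $\gamma'/\gamma$ is constant if and only if $G$ is Poisson.
\end{proposition}

The proof is in Appendix \ref{app:product}. It starts from a generating function recursion of the kind used by \citet{ws}. The point of dividing by $h$ is that $A_{0,0}$ becomes the identity.

\section{Dimension of the seed bank filter}\label{s:dim}

\subsection{The non-Poisson case}

\begin{theorem}\label{t:main}
If $G$ or $\mu$ is not Poisson, then for every initial distribution $\nu$,
\[
\Delta_N=N\qquad\text{for all }N\ge1 .
\]
In particular, the filter is not finite-dimensional.
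\end{theorem}

Thus the filter requires as many real numbers as the list of the germination dates of all plants observed so far.

The lower bound uses sparse histories. Write $\mathbf 0=(0,0,0)$. A \emph{sterile block} is the pair of consecutive observations $(\mathbf 0,(1,0,0))$, and a \emph{fertile block} is the pair $((1,1,1),\mathbf 0)$. Fix one kind of block, and a value $r_0$ with $\Pb(R_0=r_0)>0$.

Let $\mathcal Y_N^*$ be the set of sequences $y_0,\dots,y_n$ that start with $y_0=(r_0,0,0)$, contain $N$ such blocks ending in even years $2\le i_1<\dots<i_N\le n$, and equal $\mathbf 0$ elsewhere. They have positive probability by Assumptions \ref{a:1} and \ref{a:2}. For these histories, \eqref{e:product} becomes
\begin{equation}\label{e:K}
\begin{gathered}
k_y\propto K(a^n;a^{n-i_1},\dots,a^{n-i_N}),\\
K(t_0;t_1,\dots,t_N)=L^{(t_N)}\cdots L^{(t_1)}D_{t_0}k_{y_0}.
\end{gathered}
\end{equation}
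Here $L=\partial+\lambda$ for sterile blocks, and $L=\gamma\,(\partial+aD_a\lambda)$ for fertile blocks.

The theorem follows from two propositions. The first shows that the $N$ dates act in independent directions.

\begin{proposition}\label{p:rank}
Let $L=g\,(\partial+\ell)$ with $g,\ell\in\mathcal A$, $g>0$ and $\ell(0)\ne0$. Assume one of the following:
\begin{itemize}
\item[\rm(I)] $g=1$ and $\ell$ is not constant;
\item[\rm(II)] $\ell$ is constant and $g'/g$ is not constant.
\end{itemize}
Put $K_N(t)=L^{(t_N)}\cdots L^{(t_1)}1$. Then, for every $N\ge1$ and almost every $t\in(0,1)^N$, the function $K_N(t)$ and its $N$ partial derivatives in $t$ are linearly independent in $\mathcal A$.
\end{proposition}

The second passes from real parameters $t_i$ to integer dates. We state it for two sequences of functionals, indexed by $j\ge1$:
\[
\Theta^1_j(k)=\frac{(hk)^{(j)}(-z_*)}{j!\,(hk)(-z_*)},\qquad
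\Theta^2_j(k)=\frac{k'(a^{j-1}x_1)}{k(a^{j-1}x_1)} .
\]
Note that $\rho_J(y)=(\Theta_j^1(k_y))_{j\le J}$. The second sequence is used in Section \ref{s:mean}.

\begin{proposition}\label{p:transfer}
Assume that, at some point of $[0,1]^{N+1}$, the function $K$ of \eqref{e:K} and its derivatives in $t_1,\dots,t_N$ are linearly independent. Let $\Theta$ be $\Theta^1$ or $\Theta^2$. Then there is an integer $J$ with the following property. If a tame map $\Psi:\R^p\times\R^l\to\R^J$ and vectors $\eta_n$ satisfy
\[
(\Theta_j(k_y))_{j\le J}\in\Psi(\R^p,\eta_n)
\]
for every $n$ and every $y\in\mathcal Y_N^*$ of date $n$, then $p\ge N$.
\end{proposition}

These propositions are proved in Appendices \ref{app:rank} and \ref{app:transfer}.

\begin{proof}[Proof of Theorem \ref{t:main}]
Take $r_0=0$. If $\mu$ is not Poisson, use sterile blocks, so that $L$ satisfies (I). If $\mu$ is Poisson and $G$ is not, use fertile blocks, so that $L$ satisfies (II). In both cases $K(0;t)=k_{y_0}(0)K_N(t)$ with $k_{y_0}(0)>0$. Propositions \ref{p:rank} and \ref{p:transfer} give $\Delta_N\ge N$.

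Conversely, consider a history with at most $N$ rosettes. At most $N$ years $i_1,i_2,\dots$ have $r_i>0$. Put $\xi_j=a^{n-i_j}$ and $\eta_n=a^n$. The factor of year $i$ in \eqref{e:product} is the identity unless $r_i>0$ or $f_{i-1}>0$. Each remaining factor is therefore $A_{r,f}^{(t)}$, with $r,f\le N$ and with $t\le1$ equal to some $\xi_j$ or $\xi_j/a$.

Hence \eqref{e:product} takes one of finitely many forms. For each form, $\rho_J(y)$ is a quotient of functions that are analytic, near a closed unit cube, in these arguments $t$ and in $\eta_n$. So it is a tame function of $(\xi,\eta_n)$. Placing the finitely many bounded domains of $\xi$ side by side in $\R^N$ gives a single tame map. Thus $\Delta_N\le N$.
\end{proof}

\subsection{The Poisson case}

It remains to determine the role of the initial distribution. Define the \emph{rank} of an analytic function $H$ as the least degree of a nonzero polynomial $P$ such that $P(\partial)H=0$. The rank is infinite if there is no such $P$. Let $q(\nu)$ be the supremum of the ranks of the functions
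\[
z\mapsto\E\bigl(z^{S_1}\mid R_0=r\bigr),\qquad \Pb(R_0=r)>0 .
\]

\begin{theorem}\label{t:poisson}
If $G$ and $\mu$ are Poisson, then
\[
q(\nu)-1\le\Delta_\infty\le2q(\nu)-1 .
\]
Consequently, for arbitrary $(G,\mu,\nu)$, the filter is finite-dimensional if and only if $G$ and $\mu$ are Poisson and $q(\nu)<\infty$.
\end{theorem}

\begin{proof}
Now $\gamma$, $M$ and $h$ are exponentials, so $A_{r,f}=\gamma^f(\partial+\lambda_f)^r$ for some constants $\lambda_f$. The rank is unchanged by affine changes of variable and by multiplication by an exponential. It is not increased by differential operators with constant coefficients. By \eqref{e:product}, every $H_y$ therefore has rank at most $q=q(\nu)$.

If $q<\infty$, the sequence $j!\,\pi_y(j)/\pi_y(0)$, $j\ge0$, satisfies a linear recurrence of order $q$ and starts with $1$. Its terms are polynomials in $q$ coefficients and $q-1$ initial values. This gives the upper bound.

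For the lower bound, let $1\le N<q(\nu)$. Choose $r_0$ such that $k_{y_0}$ has rank larger than $N$, and use sterile blocks. At $t_0=1$,
\[
K=\prod_{j=1}^N(\partial+t_j\lambda)\,k_{y_0},\qquad
\frac{\partial K}{\partial t_i}=\lambda\prod_{j\ne i}(\partial+t_j\lambda)\,k_{y_0}.
\]
For distinct $t_1,\dots,t_N$, these $N+1$ polynomials in $\partial$ form a basis of the polynomials of degree at most $N$. The $N+1$ functions are thus linearly independent, and Proposition \ref{p:transfer} gives $\Delta_\infty\ge N$. The last assertion follows with Theorem \ref{t:main}.
\end{proof}

\begin{remark}
If $S_0$ and $T_0$ are independent Poisson variables, then $q(\nu)=1$ and one statistic suffices, as \citet{ldg} showed. A mixture of $q$ such distributions has $q(\nu)\le q$.

Suppose instead that their Poisson model, with positive means, starts one year before the survey. Then $T_0$ includes a Poisson number of Poisson broods. The function $\E(z^{S_1}\mid R_0=0)$ grows doubly exponentially, so $q(\nu)=\infty$. One missed census is enough to make the exact filter infinite-dimensional. This differs from the Kalman filter, which remains finite-dimensional for non-Gaussian initial conditions \citep{makowski}.
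\end{remark}

\section{Prediction of the observed counts}\label{s:mean}

Assume in this section that $G$ and $\mu$ have finite means $m$ and $u$. Conditional least squares and quasi-likelihood methods need only
\[
\Lambda_{n+1}=\E(R_{n+1}\mid Y_{0:n}).
\]
When $G$, $\mu$ and the independent variables $S_0,T_0$ are Poisson, Theorem 4.1 of \citet{ldg} gives, for $n\ge1$,
\[
\Lambda_{n+1}=a\Lambda_n+b'(mF_n+u)+(a'b-ab')(mF_{n-1}+u).
\]
One might hope that a longer or nonlinear recursion holds for other distributions, even though the filter itself is infinite-dimensional.

An \emph{exact recursion of dimension $p$} consists of statistics $\xi(y)\in\R^p$, vectors $\eta_n\in\R^l$ and tame maps $\phi,\chi$ such that, for $y$ of date $n$,
\begin{equation}\label{e:rec}
\xi(y,\mathbf 0)=\phi(\xi(y),\eta_n),\qquad
\E(R_{n+1}\mid Y_{0:n}=y)=\chi(\xi(y),\eta_n).
\end{equation}
Nothing is required of the update after a nonempty census. The definition includes INGARCH models of every order \citep{ferland}, log-linear autoregressions \citep{ft} and threshold models. Past values of $V$ and $F$ may enter as covariates, and the coefficients may vary with time.

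\begin{theorem}\label{t:mean}
Assume that $G$ or $\mu$ is not Poisson. If \eqref{e:rec} holds for all histories with at most $N$ rosettes, then $p\ge N$. In particular, whatever $\nu$, no exact recursion is valid for all histories.
\end{theorem}

\begin{proof}
Choose $\mathcal Y_N^*$ as in the proof of Theorem \ref{t:main}. Let $y\in\mathcal Y_N^*$ have date $n$, so that $f_n=0$. Let $y^j$ be $y$ followed by $j\ge0$ empty censuses. Then $k_{y^j}\propto D_{a^j}k_y$, and
\begin{equation}\label{e:mean}
\begin{split}
\E(R_{n+j+1}\mid Y_{0:n+j}=y^j)&=b'u+bH_{y^j}'(1)\\
&=b'u+b\,\frac{h'(x_1)}{h(x_1)}+ba^j\,\Theta^2_{j+1}(k_y).
\end{split}
\end{equation}
Iterating \eqref{e:rec}, we see that $(\Theta_j^2(k_y))_{j\le J}$ is a tame function of $\xi(y)$ and $(\eta_n,\dots,\eta_{n+J-1})$, for every $J$. Proposition \ref{p:transfer} gives $p\ge N$.
\end{proof}

\section{Examples}\label{s:ex}

\subsection{Negative binomial immigration}

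Our theorems concern formulas that are exact at all dates. They do not prevent good approximations, and Proposition \ref{p:product} measures what the Poisson formula leaves out. Let $\hat\mu(z)=(1+\omega(1-z))^{-u/\omega}$, which has variance-to-mean ratio $1+\omega$. Then
\[
\psi(x)=\frac{a'u}{1+\omega(1-\zeta-a'x)} .
\]
Compare the empty history with the history that differs from it only by $y_{n-j}=(1,0,0)$. In the Poisson model they give the same prediction of $R_{n+1}$. Here, by \eqref{e:product} and \eqref{e:mean}, the difference between the predictions tends, as $n\to\infty$, to
\[
ba^j\,\lambda'(a^jx_1)/\lambda(a^jx_1).
\]
Since $1-\zeta-a'x_1=b'$, we have $0<\psi'/\psi<a'/b'$ on $[0,x_1]$. By \eqref{e:lambda}, the same bounds hold for $\lambda'/\lambda$. The limit therefore lies in $(0,\,a^ja'b/b')$, however large $\omega$ is.

In the simulations of \citet{ldg}, $a'b/b'=0.006$. This is in line with the stability they observed, although it proves nothing about their estimator.

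\subsection{The open $N$-mixture model}

Consider the model of \citet{dm} with constant recruitment. Each year, every individual is detected with probability $\beta\in(0,1)$ and then survives with probability $\alpha\in(0,1)$. A Poisson number of recruits with mean $u>0$ is added, and the initial size is Poisson. Let $H_y$ be the generating function of the next population size given the counts $y$.

After a total count of $N$, the function $H_y$ is a polynomial of degree at most $N$ times an exponential \citep{ws}. The rate of this exponential depends only on the date, so $N$ statistics suffice.

This number cannot be lowered. Put $a=(1-\beta)\alpha$, $\bar a=(1-\beta)(1-\alpha)$ and $z_*=\bar a/(1-a)$. A count $r$ maps $H$ to a multiple of
\[
e^{uz}(1-\alpha+\alpha z)^rH^{(r)}(\bar a+az).
\]
Take $h(x)=e^{ux/(1-a)}$, $g(x)=1-\alpha+\alpha(z_*+x)$ and $\ell=au/(1-a)$. Then the count $r$ maps $k$ to a multiple of $g^r(\partial+\ell)^rD_ak$. Thus \eqref{e:K} holds for histories made of $N$ isolated detections, with an operator $L$ of type (II). The proof of Proposition \ref{p:transfer} uses only \eqref{e:K} and the positivity of $h$ and $k_y$ on $[-z_*,x_1]$. Hence $\Delta_N=N$ in this model too.

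\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{p:product}}\label{app:product}

Given $R_n$ and the earlier observations, $(V_n,F_n)$ is independent of $S_{n+1}$. So $H_y(z)$ is proportional to the $r_n$-th derivative at $w=0$ of the conditional generating function of $(S_{n+1},R_n)$ given the earlier observations.

For $n=0$, this generating function is $\hat\nu(\bar a+az+bw,\bar a'+a'z+b'w)$. Hence $k_{y_0}$ belongs to $\mathcal A$ and depends only on $r_0$. For $n\ge1$, with $y^-=(y_0,\dots,y_{n-1})$, it is
\[
H_{y^-}(\bar a+az+bw)\;(\hat G^{f_{n-1}}\hat\mu)(\bar a'+a'z+b'w).
\]
Put $z=z_*+x$ and replace $w$ by $aw/b$. The two arguments become $z_*+a(x+w)$ and $\zeta+a'(x+\kappa w)$. Therefore
\[
k_y\propto A_{r_n,f_{n-1}}D_ak_{y^-}.
\]
An operator $A$ of order $r$ satisfies $D_tA=t^{-r}A^{(t)}D_t$. Moving all dilations to the right gives \eqref{e:product}.

The expressions for $A_{0,f}$ and $A_{1,0}$ follow from \eqref{e:A} and $h(x)=M(x)h(ax)$. By \eqref{e:lambda}, the Taylor coefficient of order $j$ of $\lambda$ at $0$ is that of $\psi$ multiplied by
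\[
\kappa+\frac{a^{j+1}}{1-a^{j+1}}>0 .
\]
Thus $\lambda(0)>0$ by Assumption \ref{a:2}, and $\lambda$ is constant exactly when $\psi$ is. Finally, a generating function has constant logarithmic derivative on a subinterval of $(0,1)$ exactly when the distribution is Poisson. \qed

\subsection{Proof of Proposition \ref{p:rank}}\label{app:rank}

Let $W_N(t)$ be the span of $K_N(t)$ and its partial derivatives in $t$. The Taylor coefficients of these functions at $x=0$ are polynomials in $t$. It is therefore enough to find one $t\in[0,1]^N$ with $\dim W_N(t)=N+1$.

We have $L^{(t)}=g(tx)(\partial+t\ell(tx))$. Its derivative at $t=1$ is
\[
\dot L=xg'\,(\partial+\ell)+g\,(x\ell)' .
\]
For $0<s<1$, the identity $D_sL^{(t)}=s^{-1}L^{(st)}D_s$ gives $K_N(st)=s^ND_sK_N(t)$ and $W_N(st)=D_sW_N(t)$. Writing $k=K_N(t)$, $k_s=D_sk$ and $W=W_N(t)$, we get
\begin{equation}\label{e:step}
W_{N+1}(st,1)=LD_sW+\R\,\dot Lk_s .
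\end{equation}

We argue by induction on $N$. For $N=1$ and $t=1$, the two functions are $g\ell$ and $g\ell+x(g\ell)'$. They are independent, because $g\ell$ is not constant and does not vanish at $0$.

\medskip\noindent\textit{Step 1: $\ell$ is a rational function with a pole.}
This can only happen in case (I), where $\dot L$ is multiplication by $(x\ell)'$. Poles are taken in $\mathbb C$, and those of $\ell$ are nonzero. At each of them, $(x\ell)'$ has a pole of higher order than $\ell$.

We prove a stronger statement: for some $t$, every nontrivial linear combination of $K_N(t)$ and its derivatives is a rational function with a pole. For $N=1$ this follows from the comparison of orders above.

Assume the statement for $N$. For all but finitely many $s$, no pole of $\ell$ is a zero of $k_s$ or a pole of an element of $D_sW$. Fix such an $s$, and consider
\[
\alpha\,(x\ell)'k_s+w'+\ell w,\qquad \alpha\in\R,\quad w\in D_sW,\quad(\alpha,w)\ne(0,0).
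\]
If $\alpha\ne0$, then at a pole of $\ell$ the first term has a pole of higher order than the other two. If $\alpha=0$, then $w$ has a pole at a point where $\ell$ is regular, and $w'+\ell w$ has a pole there. The statement thus holds for $N+1$ at $(st,1)$.

\medskip\noindent\textit{Step 2: a relation with polynomial coefficients.}
From now on, $\ell$ is either a polynomial or not rational. Since $\ell\neq0$, in both cases
\begin{equation}\label{e:inj}
LP\ne0\quad\text{for every nonzero polynomial }P .
\end{equation}

Assume the proposition for some $N\ge1$. We can choose $t\in(0,1)^N$ such that $\dim W=N+1$, $k$ is not constant and $k(0)\ne0$. Indeed, each of these conditions holds almost everywhere. For the second, $K_N(t)$ would otherwise be constant for every $t$, which gives $\dim W\le1$. The third follows by induction from
\[
K_{N+1}(st,1)(0)=s^Ng(0)\bigl(sk'(0)+\ell(0)k(0)\bigr).
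\]
Rescale $k$ so that $k(0)=1$, and let $e_0,\dots,e_N$ be a basis of $W$.

Suppose that the proposition fails for $N+1$. By \eqref{e:step}, the functions $\dot Lk_s,LD_se_0,\dots,LD_se_N$ are linearly dependent for every $s\in(0,1)$. Their Taylor coefficients at $x=0$ are polynomials in $s$, and all maximal minors of the matrix of these coefficients vanish. So there are polynomials $\alpha,\alpha_0,\dots,\alpha_N$, not all zero, such that
\[
\alpha(s)\,\dot Lk_s=L\sum_{i=0}^N\alpha_i(s)D_se_i .
\]
This is also an identity of formal series in $(s,x)$. We shall use the following observation: in $k_s$ and in $D_se_i$, \emph{the coefficient of each power of $s$ is a polynomial in $x$}.

If $\alpha=0$, the sum on the right is nonzero, and any of its nonzero coefficients contradicts \eqref{e:inj}. We may therefore divide by $\alpha$:
\begin{equation}\label{e:rel}
\dot Lk_s=Lw_s,\qquad w_s=\sum_{i=0}^N\frac{\alpha_i(s)}{\alpha(s)}D_se_i .
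\end{equation}
Here $w_s$ is a Laurent series in $s$ whose coefficients are polynomials in $x$. The coefficient of $s^0$ in \eqref{e:rel} gives
\begin{equation}\label{e:P}
\dot L1=LP\quad\text{for some polynomial }P .
\end{equation}

\medskip\noindent\textit{Step 3: case (I).}
Equation \eqref{e:P} reads $(x\ell)'=P'+\ell P$. The left side does not vanish at $0$, so $P\ne0$.

If $\ell$ is a nonconstant polynomial, comparing degrees shows that $P$ is constant. Taking $x=0$ gives $P=1$. Then $x\ell'=0$, a contradiction.

If $\ell$ is not rational, substitute $(x\ell)'=P'+\ell P$ in \eqref{e:rel} to obtain
\[
\ell\,(Pk_s-w_s)=w_s'-P'k_s .
\]
For each power of $s$, this says that $\ell$ times a polynomial is a polynomial. Both polynomials must vanish. Hence $w_s=Pk_s$ and $w_s'=P'k_s$, so that $Pk_s'=0$. This is impossible, since $k$ is not constant.

\medskip\noindent\textit{Step 4: case (II).}
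Put $\varphi=xg'/g$. Equation \eqref{e:P} reads $\ell(\varphi+1)=P'+\ell P$, so $\varphi$ is a polynomial. Therefore $g=\exp Q$, where $Q$ is a polynomial of degree $\delta+1$ with $\delta\ge1$.

Set $\Pi(x)=\sum_{i=1}^NQ(t_ix)$. It has degree $\delta+1$, because the $t_i$ are positive. Every element of $W$ is a polynomial times $\exp\Pi$. In particular, $k=P_0\exp\Pi$ for a polynomial $P_0\ne0$.

After division by $g$, equation \eqref{e:rel} can be rewritten as
\[
(\ell-\varphi')\,k_s=(\partial+\ell)(w_s-\varphi k_s).
\]
For all but finitely many $s\in(0,1)$, this is an identity between entire functions of $x$. Replace $x$ by $x/s$ and divide by $\exp\Pi(x)$. With $\nabla=\partial+\Pi'$, we get
\begin{equation}\label{e:U}
\bigl(\ell-\varphi'(x/s)\bigr)P_0(x)=(s\nabla+\ell)\,U(s,x),
\end{equation}
where $U$ is a polynomial in $x$ with coefficients rational in $s$. Expand $U=\sum_jU_j(x)s^j$ as a Laurent series at $s=0$. The degrees of the $U_j$ are bounded.

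Write $\ell-\varphi'(x)=\sum_{i=0}^{\delta}\beta_ix^i$, with $\beta_\delta\ne0$, and put $\beta_i=0$ for all other $i\in\mathbb Z$. Then \eqref{e:U} becomes
\[
\nabla U_{j-1}+\ell U_j=\beta_{-j}\,x^{-j}P_0,\qquad j\in\mathbb Z .
\]
As $U_j=0$ for all sufficiently negative $j$, it follows that $U_j=0$ for $j<-\delta$ and that $U_{-\delta}=\beta_\delta x^\delta P_0/\ell$.

For $j>-\delta$, the right side has degree smaller than $\deg U_{-\delta}$. The operator $\nabla$ raises the degree of a nonzero polynomial by $\delta$. By induction, $\deg U_j=\deg U_{j-1}+\delta$ for every $j>-\delta$. This contradicts the bound on the degrees and completes the proof. \qed

\subsection{Proof of Proposition \ref{p:transfer}}\label{app:transfer}

We use the following standard properties of o-minimal structures \citep[Chapters 3 and 4]{vdd}.
\begin{itemize}
\item[(O1)] If $X\subset\R\times\R^l$ is tame, the cardinalities of its finite fibres $X_\eta\subset\R$ are bounded.
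\item[(O2)] Tame sets have a dimension, which is monotone under inclusion. A tame subset of $\R^N$ has dimension at most $N$, with equality exactly when its interior is nonempty. Tame maps do not increase dimension, and injective ones preserve it.
\item[(O3)] If a tame subset of $\R^{N-1}\times\R$ has infinite fibres over a nonempty open subset of $\R^{N-1}$, then its interior is nonempty.
\end{itemize}
The next lemma is a routine consequence.

\begin{lemma}\label{l:grid}
Let $X\subset\R^N\times\R^l$ be tame. There is an integer $B$ such that, for every $\eta$, the fibre $X_\eta$ has nonempty interior whenever it contains a product of $N$ sets of $B$ real numbers each.
\end{lemma}

\begin{proof}
For $N=1$, use (O1) and the fact that an infinite tame subset of $\R$ contains an interval.

For $N>1$, (O1) gives $B_1$ such that the set $\{t_N:(t',t_N,\eta)\in X\}$ is infinite as soon as it has $B_1$ points. Let $X'$ be the tame set of pairs $(t',\eta)$ for which this happens. Let $B'$ be the integer given by the induction hypothesis for $X'$, and put $B=\max(B_1,B')$. If $X_\eta$ contains a product of $N$ sets of size $B$, then $X'_\eta$ contains the product of the first $N-1$ of them. So $X'_\eta$ has nonempty interior, and (O3) applies.
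\end{proof}

We first find $J$. In both cases $\Theta_j=\alpha_j/\beta_j$, where $\alpha_j$ and $\beta_j$ are the linear functionals in the numerator and the denominator. They have the following separation property. Suppose that $\beta_j(k)\ne0$ and
\begin{equation}\label{e:sep}
\alpha_j(v)\beta_j(k)=\alpha_j(k)\beta_j(v)\qquad\text{for all }j\ge1 .
\end{equation}
Then $v$ is a multiple of $k$. For $\Theta^1$, the Taylor series of $hv$ and $hk$ at $-z_*$ are proportional. For $\Theta^2$, the Wronskian $v'k-vk'$ vanishes on a sequence accumulating at $0\in I$, hence everywhere.

The functions $\alpha_j(K)$ and $\beta_j(K)$ are analytic in $(t_0,t)$ near the cube $C=[0,1]^{N+1}$. No $\beta_j(K)$ vanishes identically, by \eqref{e:K} and because $k_y>0$ on $[-z_*,x_1]$. By analyticity, the assumed linear independence holds almost everywhere in $C$. So there is a point of $C$ where it holds and where every $\beta_j(K)$ is nonzero.

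At this point, let $v$ be the derivative of $K$ in a nonzero direction of the variable $t$. It is not a multiple of $K$, so \eqref{e:sep} fails with $k=K$. Thus some $\Theta_j(K)$ has a nonzero derivative in this direction. The differentials in $t$ of the $\Theta_j(K)$ therefore span a space of dimension $N$, and we can choose $J$ such that
\[
\Phi(t_0,t)=\bigl(\Theta_j(K(t_0;t))\bigr)_{j\le J}
\]
has rank $N$ in $t$ at this point.

Multiply a nonzero $N\times N$ minor of $\partial\Phi/\partial t$ by a large power of $\prod_{j\le J}\beta_j(K)$. We obtain a function $\Omega\not\equiv0$, analytic near $C$, such that $\Phi$ is defined and is an immersion in $t$ wherever $\Omega\ne0$. For a suitable $t$, the function $\Omega(\cdot,t)$ has finitely many zeros in $[0,1]$. Hence
\begin{equation}\label{e:Omega}
\Omega(a^n,\cdot)\not\equiv0\qquad\text{for all large }n .
\end{equation}

Now let $\Psi$ and $(\eta_n)$ be as in the statement. The set
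\[
X=\bigl\{(t;t_0,\eta):\ (t_0,t)\in C,\ \Phi(t_0,t)\text{ is defined and lies in }\Psi(\R^p,\eta)\bigr\}
\]
is tame. Let $B$ be given by Lemma \ref{l:grid}, and take $n\ge2NB$ large enough for \eqref{e:Omega} to hold.

By \eqref{e:K}, the fibre of $X$ over $(a^n,\eta_n)$ contains $(a^{n-i_1},\dots,a^{n-i_N})$ for all even $2\le i_1<\dots<i_N\le n$. Let each $i_j$ range over the even integers of $(2(j-1)B,\,2jB]$. We obtain a product of $N$ sets of size $B$, so the fibre has nonempty interior.

By \eqref{e:Omega} and analyticity, this interior contains a point where $\Omega(a^n,\cdot)\ne0$. It therefore contains an open box on which $\Phi(a^n,\cdot)$ is injective. The image of this box has dimension $N$ and lies in $\Psi(\R^p,\eta_n)$, which has dimension at most $p$. By (O2), $p\ge N$. \qed

\end{document}
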